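# The Improved Bilevel Model with Convex Polynomial Inner Problems: The Convergence Exponent Has Order $n^{-m}$ for Fixed Outer Dimension $m$ and Fixed Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Gu and Huang replace the inner problem of their improved bilevel model by $K$ steps of BiG-SAM. Their convergence theorem for the resulting optimal value assumes a lower bound on the inner Hessian. We drop this assumption and determine the rate for unconstrained convex polynomial inner problems whose solution sets meet a fixed ball, with an outer objective that is smooth and strongly convex in the inner variable. Let the inner objective have degree $d$ in $n$ inner variables and degree $D\ge2$ in $m$ outer variables, which range over a cube. For fixed $m$ and $d$, the best exponent $\theta$ in an error bound $O(K^{-\theta})$ has order $(nD)^{-m}$. The upper bound rests on a Łojasiewicz inequality whose exponent is polynomial in $n$, whereas the general effective inequalities are exponential in $n$. The matching example is a least-squares problem whose exact outer objective is a strongly convex quadratic. It applies to every bounded, consistent first-order solver with fixed coefficients started at the origin.

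## 1 Introduction

Gradient-based bilevel methods do not minimize the true outer objective $f(\lambda)$. They minimize a surrogate $f_K(\lambda)$ obtained from $K$ steps of an inner solver. Li, Gu and Huang [1] select the inner minimizer with the smallest outer loss and compute it by BiG-SAM [2]. Their Theorem 1 states that $\min f_K\to\min f$. It gives no rate, and it assumes that the inner Hessian is uniformly bounded below off the solution set.

This assumption fails whenever the outer variable can flatten the inner problem, for instance when a learned feature matrix loses rank. Near such a point the solver mistakes a nearly flat direction for a flat one, and moves along it to reduce the outer loss. The outer minimization then seeks out these mistakes. Convergence for each fixed $\lambda$ therefore says little about the speed of $\min f_K\to\min f$.

We quantify this effect for convex polynomial inner problems, under the assumptions listed in Section 4. Our contributions are:

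(i) We bound the distance from $(\omega,\lambda)$ to the graph of the inner solution map by a power $\theta$ of the inner gradient norm, on bounded sets. For $\lambda$ in a cube, $1/\theta=O_{m,d}((nD)^m)$. For BiG-SAM with the schedule of [2], this gives $|\min f_K-\min f|=O(K^{-\theta})$.

(ii) For every $n$, $m$ and $D\ge2$, we construct a least-squares instance with error $\Omega(K^{-2/q^m})$, where $q=\lceil n/m\rceil\lfloor D/2\rfloor$. So the exponent in (i) is optimal up to a factor depending only on $m$ and $d$. The example covers all the fixed-coefficient solvers of Section 3.2.

(iii) For reweighted least squares, the sharp exponent in the distance bound is $1/(\min\{m,n\}+1)$. Learning weights is thus much better behaved than learning features.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model and the solvers. Section 4 contains the main results, and Section 5 applies them to squared-loss versions of the two tasks in [1]. Section 6 concludes. The longer proofs are in the appendix.

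**Notations.** The inner variable is $\omega\in\mathbb R^n$ and the outer variable is $\lambda\in\Lambda\subset\mathbb R^m$. We write $\nabla_1$ for the gradient in $\omega$ and $\|\cdot\|$ for the Euclidean norm. Positive constants $c,C$ may change from line to line. They may depend on the instance and the solver, but not on $K$ or on the point $(\omega,\lambda)$.

## 2 Related Work

Convergence of $\min f_K$ was proved in [3] for unique inner solutions and treated in [1, 4] for multiple solutions. These statements are qualitative. Rates for the related penalty approximations are known under an error bound or a Polyak–Łojasiewicz condition that is uniform in $\lambda$ [5, 6], and under Hölderian error bounds when there is no outer variable [7]. With convexity alone, $f$ can be discontinuous [6], and polynomial bilevel programs can be very irregular [8].

For polynomial data, some Hölder rate follows from the Łojasiewicz inequality. Kurdyka and Spodzieja [9] bound the exponent of a system of degree $k$ in $n+m$ variables by $k(6k-3)^{n+m-1}$. The bounds in [10, 11], and the bound used for bilevel programs in [12], are also exponential in $n$.

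Without convexity this cannot be avoided. The polynomial $\sum_{i<n}(w_{i+1}-w_i^2)^2+w_n^4$ has gradient norm $4\delta^{3\cdot2^{n-1}}$ at the point $w_i=\delta^{2^{i-1}}$, which is at distance at least $\delta$ from its minimizer. Such chains are classical [13]. Our example places one in the outer variables and uses the inner variables to raise its degree. We know of no earlier upper bound for general parametric convex polynomials that is polynomial in $n$.

The proof borrows several ideas. The link between flat directions and growth of a single convex polynomial appears in [14, 15]. Lifting approximate solutions by Hensel's lemma while descending through subvarieties follows Greenberg [16]. Lemma 4 adapts the elimination method of Nesterenko and Philippon [17]. Lemma 2 uses multiplier ideals in the manner of Ein and Lazarsfeld [18], and a filtration by degree similar to Walsh's [20].

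## 3 Model and Solvers

### 3.1 Bilevel Formulation

Let $h$ be the inner objective and $g$ the outer objective. The improved, or optimistic, model minimizes $f$ over $\Lambda$, where

$$\Omega^*_\lambda=\arg\min_{\omega\in\mathbb R^n}h(\omega,\lambda),\qquad \omega_\lambda=\arg\min_{\omega\in\Omega_\lambda^*}g(\omega,\lambda),\qquad f(\lambda)=g(\omega_\lambda,\lambda).$$

Equivalently, it minimizes $g$ over the graph $\Gamma=\{(\omega,\lambda):\lambda\in\Lambda,\ \omega\in\Omega_\lambda^*\}$. A solver with output $\omega_K(\lambda)$ defines the surrogate $f_K(\lambda)=g(\omega_K(\lambda),\lambda)$.

### 3.2 Inner Algorithms

From a fixed $\omega_0$, with step sizes $s_h,s_g>0$ and weights $\beta_k\in[0,1]$, BiG-SAM iterates

$$\omega_k=(1-\beta_k)\big(\omega_{k-1}-s_h\nabla_1h(\omega_{k-1},\lambda)\big)+\beta_k\big(\omega_{k-1}-s_g\nabla_1g(\omega_{k-1},\lambda)\big).\tag{1}$$

In the notation of [1], $\beta_k=1-\alpha_k$.

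Our lower bound covers a wider class. A *fixed-coefficient solver* starts at the origin and queries $\nabla_1h$ and $\nabla_1g$ at $K$ points. Each query point and the output are linear combinations of earlier gradients. The coefficients may depend on $K$ but not on $\lambda$ or on the responses. If $\nabla_1h=H\omega$ and $\nabla_1g=\omega-a$, induction shows that the output is $\psi_K(H)a$ for a polynomial $\psi_K$ of degree at most $K$.

We call the solver *admissible on $[0,L]$* if

$$\psi_K(0)\to1\qquad\text{and}\qquad M:=\sup_K\max_{[0,L]}|\psi_K|<\infty.$$

The first condition is consistency: the solver minimizes $g$ when $h\equiv0$. The second says that its outputs stay bounded on scalar quadratics of curvature at most $L$.

BiG-SAM from the origin is admissible whenever $s_h\le1/L$, $s_g\le1$ and $\sum_k\beta_k=\infty$. Indeed,
$$\psi_k(x)=\big(1-(1-\beta_k)s_hx-\beta_ks_g\big)\psi_{k-1}(x)+\beta_ks_g,$$
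so $0\le\psi_k\le1$ on $[0,L]$ and $1-\psi_K(0)=\prod_{k\le K}(1-\beta_ks_g)\to0$.

## 4 Theoretical Analysis

We use the following assumptions.

(i) $\Lambda=\{\lambda:c_i(\lambda)\ge0\text{ for all }i\}$ is nonempty and compact, where the $c_i$ are finitely many polynomials whose degrees sum to at most $E$.

(ii) $h$ is a polynomial of degree at most $d$ in $\omega$ and at most $D\ge1$ in $\lambda$, with $d\ge2$ even. For each $\lambda\in\Lambda$, the function $h(\cdot,\lambda)$ is convex on $\mathbb R^n$ and attains its minimum.

(iii) Some ball meets $\Omega^*_\lambda$ for every $\lambda\in\Lambda$.

(iv) $g$ is $C^1$ on $\mathbb R^n\times\mathbb R^m$. For $\lambda\in\Lambda$, the function $g(\cdot,\lambda)$ is $\sigma_g$-strongly convex and has an $L_g$-Lipschitz gradient.

For a cube one can take $E=2m$. Put

$$\Delta=\max\{dnD,E\},\qquad B=4m^{2m+2}\Delta,\qquad N=1+B+\dots+B^m,\qquad \theta=\frac1{2dB^m}.\tag{2}$$

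Then $\theta\le\frac1{(d-1)N}\le\frac1{2(d-1)}$.

The plan is to move $\lambda$ to a nearby $\lambda'$ where the nearly flat directions are exactly flat, and where the remaining curvature is much larger than the move. One could apply a Łojasiewicz inequality each time the rank drops, but the exponents would then multiply. The next proposition handles all ranks at once.

**Proposition 1.** *Assume (i). Let $p_0=1$ and $p_{n+1}=0$, and let $p_1,\dots,p_n$ be real polynomials on $\mathbb R^m$ of degree at most $\Delta$. There is a constant $C$ with the following property. For every $\lambda\in\Lambda$ and $\varepsilon\in(0,1]$, there are $\lambda'\in\Lambda$ and $r\in\{0,\dots,n\}$ such that*
$$p_{r+1}(\lambda')=0,\qquad \|\lambda-\lambda'\|+\varepsilon\le C\varepsilon^{1/N}|p_r(\lambda')|.$$

The proof is in Appendix A. A counterexample would give a point with Puiseux series coordinates. Whenever this point is close to a variety, some polynomial of degree at most $B$ is small there without vanishing on the variety. Cutting with these polynomials $m$ times gives a contradiction.

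To apply the proposition, define the positive semidefinite matrix
$$G(\lambda)=\int_{\|z\|\le1}\nabla_1h(z,\lambda)\nabla_1h(z,\lambda)^\top dz.$$
Let $e_r(\lambda)$ be the sum of its $r\times r$ principal minors, with $e_0=1$, and set $p_r=e_r^{d/2}$. These are polynomials of degree at most $dnD$.

**Lemma 1.** *Assume (i) and (ii), and fix $R$. If $\|\omega\|\le R$, $\lambda\in\Lambda$ and $r=\operatorname{rank}G(\lambda)$, then*
$$p_r(\lambda)\,\min\{1,\operatorname{dist}(\omega,\Omega^*_\lambda)\}^{d-1}\le C\|\nabla_1h(\omega,\lambda)\|.$$

*Proof.* We suppress $\lambda$. Assume that $\rho=\operatorname{dist}(\omega,\Omega^*)>0$, and let $\omega+\rho u$ be the nearest minimizer. For $w\in\ker G$, the polynomial $\langle\nabla h,w\rangle$ vanishes on the unit ball and hence everywhere. So $\Omega^*$ is invariant under translation by $\ker G$, and $u\perp\ker G$.

Put $\rho_1=\min\{1,\rho\}$ and $\tau=\|\nabla h(\omega)\|/\rho_1^{d-1}>0$. Let $\varphi(s)=h(\omega+su)$. Its derivative is nondecreasing and vanishes at $\rho$, so $|\varphi'|\le\|\nabla h(\omega)\|$ on $[0,\rho_1]$. Since $\deg\varphi'\le d-1$, all coefficients of $\varphi'$ are at most $C\tau$ in absolute value.

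For $s\ge1$ and $\|z\|\le1$, convexity now gives
$$h(z)+\langle\nabla h(z),\omega-z\rangle\pm s\langle\nabla h(z),u\rangle\le\varphi(\pm s)\le h(\omega)+C\tau s^d.$$
Hence $|\langle\nabla h(z),u\rangle|\le C(1+\tau s^d)/s$. If $\tau\le1$, the choice $s=\tau^{-1/d}$ yields $|\langle\nabla h(z),u\rangle|\le C\tau^{1/d}$. If $\tau>1$, the same bound holds by compactness.

Finally, $e_r$ is the product of the nonzero eigenvalues of $G$. These are bounded, and the smallest is at most $u^\top Gu\le C\tau^{2/d}$. Thus $p_r\le C\tau$. ∎

**Theorem 1 (error bound).** *Assume (i) and (ii), and fix $R$. For all $\|\omega\|\le R$ and $\lambda\in\Lambda$,*
$$\operatorname{dist}\big((\omega,\lambda),\Gamma\big)\le C\|\nabla_1h(\omega,\lambda)\|^{\theta}.\tag{3}$$

*Proof.* Let $\varepsilon=\|\nabla_1h(\omega,\lambda)\|$. The left side is bounded, and it vanishes if $\varepsilon=0$. So it suffices to treat small $\varepsilon>0$.

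Take $\lambda'$ and $r$ from Proposition 1. Then $p_r(\lambda')>0=p_{r+1}(\lambda')$, so $G(\lambda')$ has rank $r$. Moreover $\|\lambda-\lambda'\|\le C\varepsilon^{1/N}$, and
$$\|\nabla_1h(\omega,\lambda')\|\le\varepsilon+C\|\lambda-\lambda'\|\le C\varepsilon^{1/N}p_r(\lambda').$$
For small $\varepsilon$, Lemma 1 gives $\operatorname{dist}(\omega,\Omega^*_{\lambda'})\le C\varepsilon^{1/((d-1)N)}$. ∎

This bound turns the convergence statement of [1] into a rate.

**Theorem 2 (convergence rate).** *Assume (i)–(iv). Run (1) with $s_g\le1/L_g$, with $\beta_k=\min\{1,2/(s_g\sigma_gk)\}$, and with a sufficiently small $s_h$ independent of $\lambda$ and $K$. Then $f$ attains its minimum, and*
$$|\min f_K-\min f|\le CK^{-\theta}.$$
*Every minimizer of $f_K$ lies within $CK^{-\theta}$ of a point $\lambda'\in\Lambda$ with $f(\lambda')\le\min f+CK^{-\theta}$.*

The proof is in Appendix B. It combines (3) with the fact that the inner gradient along BiG-SAM is $O(1/K)$ uniformly in $\lambda$.

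We next show that the dependence on $n$ and $D$ cannot be improved, even when the exact problem is very simple.

**Theorem 3 (lower bound).** *Let $n,m\ge1$, $D\ge2$ and $q=\lceil n/m\rceil\lfloor D/2\rfloor$. There is an instance satisfying (i)–(iv), with $\Lambda=[-1,1]^m$ and $h=\frac12\|A(\lambda)\omega\|^2$, that has the following properties.*

*(a) The inner minimizer is unique for $\lambda\ne0$. For all $\lambda$, we have $\omega_\lambda=0$ and $f(\lambda)=\|\lambda\|^2/(8m)$.*

*(b) Inequality (3) with $R=2$ fails for every exponent larger than $q^{-m}$.*

*(c) Let $L=\max_\Lambda\|A(\lambda)\|^2$. For every fixed-coefficient solver admissible on $[0,L]$, all large $K$, and every minimizer $\lambda^K$ of $f_K$,*
$$\min f-\min f_K\ge cK^{-2/q^m},\qquad \operatorname{dist}(\lambda^K,\arg\min f)\ge cK^{-1/q^m}.$$

*Proof.* Put $k=\lceil n/m\rceil$ and $b=\lfloor D/2\rfloor$, so that $q=kb$ and $1+m(k-1)\le n$. Name $1+m(k-1)$ of the coordinates of $\omega$ as $w_0$ and $w_{i,j}$, for $1\le i\le m$ and $1\le j<k$. Set $w_{i,0}=w_0$ and $\lambda_{m+1}=0$. The entries of $A(\lambda)\omega$ are
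$$w_{i,j}-\lambda_i^bw_{i,j-1}\quad(1\le j<k),\qquad \lambda_{i+1}w_0-\lambda_i^bw_{i,k-1},$$
for $1\le i\le m$, together with all unnamed coordinates of $\omega$. With $\mathbf e$ the unit vector of the coordinate $w_0$, define
$$g(\omega,\lambda)=\tfrac12\|\omega-\lambda_1\mathbf e\|^2-\tfrac12\lambda_1^2+\frac{\|\lambda\|^2}{8m}.$$
Assumptions (i)–(iv) hold with $d=2$.

(a) A vector in $\ker A(\lambda)$ satisfies $w_{i,j}=\lambda_i^{bj}w_0$. If it is nonzero, then $w_0\neq0$, and so $\lambda_{i+1}=\lambda_i^q$ for all $i$. Since $\lambda_{m+1}=0$, this forces $\lambda=0$. At $\lambda=0$, the origin minimizes both $h$ and $g$.

(b) For $0<\delta<1$, define $\lambda(\delta)$ by $\lambda_i=\delta^{q^{i-1}}$. Let $z$ have coordinates $w_0=1$ and $w_{i,j}=\lambda_i^{bj}$, with all others zero. Then
$$\|z-\mathbf e\|\le\sqrt n\,\delta,\qquad \|A(\lambda(\delta))z\|=\delta^{q^m}.$$
The inner gradient at $(z,\lambda(\delta))$ is therefore $O(\delta^{q^m})$. Every point of $\Gamma$ has $\omega=0$ or $\lambda=0$, so the distance to $\Gamma$ is at least $\delta$.

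(c) Markov's inequality gives $|\psi_K'|\le2MK^2/L$ on $[0,L]$. Combined with $|\psi_K(x)-\psi_K(0)|\le2M$, it yields
$$(\psi_K(x)-\psi_K(0))^2\le4M^2K^2x/L.$$
Let $H=A(\lambda(\delta))^\top A(\lambda(\delta))$. Splitting $\mathbf e=(\mathbf e-z)+z$, we obtain
$$\|\psi_K(H)\mathbf e-\mathbf e\|\le|\psi_K(0)-1|+2M\sqrt n\,\delta+\frac{2MK}{\sqrt L}\,\delta^{q^m}.$$
Choose $\delta=(\sqrt L/(8MK))^{1/q^m}$. The last term equals $1/4$ and the other two tend to zero, so the right side is at most $1/2$ for large $K$.

The output at $\lambda(\delta)$ is $\delta\psi_K(H)\mathbf e$. Hence
$$f_K(\lambda(\delta))\le\frac{\delta^2}8-\frac{\delta^2}2+\frac{\delta^2}8=-\frac{\delta^2}4,$$
whereas $\min f=0$. Also $f_K(\lambda)\ge-\lambda_1^2/2$ everywhere, so every minimizer of $f_K$ has $|\lambda_1|\ge\delta/\sqrt2$. ∎

Since $q\ge nD/(3m)$, and $\Delta\le mdnD$ for a cube, the two bounds match.

**Corollary 1.** *Let $\Lambda=[-1,1]^m$ and $D\ge2$, and run BiG-SAM from the origin as in Theorem 2. Let $\theta^*$ be the supremum of the $\vartheta$ such that $|\min f_K-\min f|=O(K^{-\vartheta})$ on every instance satisfying (i)–(iv) with parameters $n,m,d,D$. Then*
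$$c_{m,d}\,(nD)^{-m}\le\theta^*\le2(3m)^m(nD)^{-m},$$
*where $c_{m,d}>0$ depends only on $m$ and $d$. The same bounds hold for the best exponent in (3).*

## 5 Consequences for Two Tasks

The experiments in [1] concern data hyper-cleaning and hyper representation learning. We compare their inner problems under the squared loss.

### 5.1 Data Hyper-Cleaning

Here $\lambda_i$ is the weight of a sample or of a group of samples, and weights may vanish.

**Proposition 2.** *Let $h=\frac12\sum_{i=1}^m\lambda_i\|A_i\omega-b_i\|^2$, $\Lambda=[0,1]^m$ and $k=\min\{m,n\}$. Then (3) holds with exponent $1/(k+1)$, and no larger exponent works for all such problems.*

*Proof.* We may assume that $\|\nabla_1h(\omega,\lambda)\|=\delta^{k+1}$ with $0<\delta<1$. For $0\le j\le k+1$, put
$$I_j=\{i:\lambda_i>\delta^j\},\qquad H_j=\sum_{i\in I_j}A_i^\top A_i.$$
The rank of $H_j$ increases at most $k$ times, so $\ker H_j=\ker H_{j+1}$ for some $j\le k$.

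Obtain $\lambda'$ from $\lambda$ by setting the weights outside $I_{j+1}$ to zero. Both $\|\lambda-\lambda'\|$ and $\|\nabla_1h(\omega,\lambda')\|$ are $O(\delta^{j+1})$. The Hessian at $\lambda'$ dominates $\delta^jH_j$ and has the same kernel. There are finitely many possible matrices $H_j$, so the nonzero eigenvalues of this Hessian are at least $c\delta^j$. Thus $\operatorname{dist}(\omega,\Omega^*_{\lambda'})=O(\delta)$.

For sharpness, use the first $k$ coordinates $w_i$ of $\omega$ and take
$$h=\tfrac12\sum_{i=1}^k\lambda_iw_i^2+\tfrac12\sum_{i=2}^k\lambda_i(w_{i-1}-1)^2.$$
At $\lambda_i=\delta^i$ and $w_i=\delta/(1+\delta)$, the gradient norm is $\delta^{k+1}/(1+\delta)$. If a point of $\Gamma$ has $w_1,\dots,w_k\ne0$, stationarity gives $\lambda_k=0$, then $\lambda_{k-1}=0$, and finally $\lambda_1=0$. So the distance to $\Gamma$ is at least $\delta/2$. ∎

Appendix B uses only (3) and $\theta\le1/(2(d-1))$. Under (iii) and (iv), BiG-SAM therefore has error $O(K^{-1/(k+1)})$ on these problems.

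### 5.2 Hyper Representation Learning

Take $D=2$ in Theorem 3. The inner problem then fits a linear head to features $A(\lambda)$ that are affine in $m$ shared parameters. With the outer objective constructed there, the error is $\Omega(K^{-2/\lceil n/m\rceil^m})$.

For $n=2m$, the worst-case exponent is thus at most $2^{1-m}$ when features are learned, and at least $1/(m+1)$ when weights are learned. The example violates the uniform Hessian bound of [1]. It does not contradict their theorem, but it shows how much rests on that assumption.

## 6 Conclusion

For unconstrained convex polynomial inner problems satisfying our assumptions, the optimal value of the unrolled improved model converges without any lower bound on curvature. On a cube, for fixed $m$ and $d$ and for $D\ge2$, the optimal exponent has order $(nD)^{-m}$. The factors that depend on $m$ and $d$ do not match, and we do not estimate the multiplicative constants $C$. The algorithmic lower bound does not cover adaptive solvers, which can terminate finitely on quadratics.

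## Appendix A: Proof of Proposition 1

Let $\mathbb K=\bigcup_k\mathbb C((t^{1/k}))$ be the algebraically closed field of Puiseux series. Its subfield $\mathcal R$ of series with real coefficients is real closed. Let $v$ be the order in $t$, with $v(0)=\infty$, and let $\mathcal O=\{v\ge0\}$. The order of a vector is the least order of its coordinates. For a complex polynomial $P$ and $x,y\in\mathcal O^m$,
$$v(P(x))\ge0,\qquad v(P(x)-P(y))\ge v(x-y).$$
For a variety $X\subset\mathbb C^m$, we write $X(\mathcal O)$ for the set of solutions of its equations in $\mathcal O^m$.

### A.1 Equations of Low Degree

**Lemma 2.** *Let $X\subset\mathbb C^m$ be an irreducible variety. There are an irreducible variety $W\supset X$ of some codimension $e\ge0$, real polynomials $P_1,\dots,P_e$ vanishing on $W$, and an $e\times e$ minor $J$ of their Jacobian matrix, such that:*

*(a) every real polynomial of degree at most $\Delta$ that vanishes on $X$ also vanishes on $W$;*

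*(b) $J\not\equiv0$ on $X$, and $\deg J\le m^{2m+2}\Delta$.*

*For $e=0$ we set $J=1$.*

*Proof.* We first prove a claim. Suppose that $W$ is an irreducible component, of codimension $e\ge1$, of the complex zero set of some real polynomials of degree at most $T$. Then $e$ real polynomials of degree at most $eT$ vanish on $W$ and have independent differentials at a general point of $W$.

Homogenize the given polynomials to degree $T$, and let $\mathfrak a$ be the ideal sheaf they generate on $\mathbb P^m$. Take a log resolution $\mu$ on which $\mathfrak a$ has divisor $\sum a_iE_i$ and the relative canonical divisor is $\sum k_iE_i$. Put
$$s=\min\{(k_i+1)/a_i:\mu(E_i)=\overline W\}.$$
We may assume that the divisor obtained by blowing up the generic point of $W$ is among the $E_i$. It has $k_i=e-1$ and $a_i\ge1$, so $s\le e$.

Consider the multiplier ideal
$$\mathcal J=\mu_*\mathcal O\Big(\sum_i(k_i-\lfloor sa_i\rfloor)E_i\Big).$$
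Near a general point of $W$, only the divisors with image $\overline W$ impose conditions. These have $\lfloor sa_i\rfloor-k_i\le1$, with equality for at least one. So $\mathcal J$ is the reduced ideal of $W$ near such a point.

Nadel's vanishing theorem [19, §9.4] gives $H^i(\mathbb P^m,\mathcal J(k))=0$ whenever $i>0$ and $k+m+1>sT$. In particular, $H^i(\mathbb P^m,\mathcal J(eT-i))=0$ for all $i>0$. By Mumford's regularity theorem [19, §1.8], this implies that $\mathcal J(eT)$ is generated by global sections.

Multiplier ideals do not depend on the resolution, so $\mathcal J$ is invariant under complex conjugation, as $\mathfrak a$ is. Its sections of degree $eT$ are therefore spanned by real forms. Their differentials span the conormal space at a general point of $W$. This proves the claim.

Now let $V_T$ be the complex zero set of all real polynomials of degree at most $T$ that vanish on $X$. Let $\chi(T)\in\{0,\dots,m\}$ be the largest dimension of a component of $V_T$ containing $X$. The function $\chi$ is nonincreasing. Hence $\chi(T)=\chi(m^2T)$ for some $T=m^{2i}\Delta$ with $0\le i\le m$.

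Let $W\supset X$ be a component of $V_{m^2T}$ of this dimension. Then $W$ is also a component of $V_T\subset V_\Delta$, which gives (a). If $e=0$ we are done. Otherwise the claim supplies $P_1,\dots,P_e$ and a real minor $J\not\equiv0$ on $W$, of degree at most $m^2T$. If $J$ vanished on $X$, it would vanish on $V_{m^2T}\supset W$. This proves (b). ∎

**Lemma 3.** *Let $X,W,J$ be as in Lemma 2. Let $x\in(\mathcal R\cap\mathcal O)^m$, $y\in X(\mathcal O)$ and $j=v(J(y))$. Suppose that $v(x-y)\ge s>2j$ for a real number $s$. Then there is $x'\in W(\mathcal O)\cap\mathcal R^m$ with $v(x'-x)\ge s-j$.*

*Proof.* If $e=0$, take $x'=x$. Otherwise write $P=(P_1,\dots,P_e)$. We work in the $t$-adically complete domain $\mathcal A=\mathbb C[z][[t^{1/k}]]$, where $k$ is chosen so that $x,y\in\mathcal A^m$.

Put $x_z=y+z(x-y)$. Then $v(P(x_z))\ge s$, and $J(x_z)$ is $t^j$ times a unit. Let $\Xi$ be the Jacobian block at $x_z$ whose determinant is $J(x_z)$. The matrix $t^j\Xi^{-1}$ has entries in $\mathcal A$.

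Consider vectors $\xi$ supported on the $e$ coordinates of this block, with $v(\xi)\ge s-j$. By Taylor's formula, the map
$$\xi\mapsto\xi-\Xi^{-1}P(x_z+\xi)$$
preserves this set and raises the order of differences by at least $s-2j>0$. Its iterates from $0$ converge to a $\xi$ with $P(x_z+\xi)=0$. At $z=0$ all iterates vanish, so $x_z+\xi$ specializes to $y$. At $z=1$ all iterates are real, so it specializes to a real point $x'$ with $v(x'-x)\ge s-j$.

Because $\mathcal A$ is a domain, $x_z+\xi$ satisfies the equations of one irreducible component $W'$ of $\{P=0\}$. Hence so do $y$ and $x'$. The set $\{P=0\}$ is smooth of codimension $e$ wherever $J\neq0$. Thus $W$ is one of its components, and $J$ vanishes on the intersection of any two components. Since $y$ lies on both $W$ and $W'$, and $J(y)\ne0$, we get $W'=W$. ∎

### A.2 Descent on the Dimension

**Lemma 4.** *Let $x\in\mathcal O^m$, let $S\ge0$ be rational, and let $\kappa\ge0$. Suppose that every irreducible variety $X\subset\mathbb C^m$ has a complex polynomial $Q_X$ of degree at most $B$, not identically zero on $X$, such that*
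$$\min\{S,v(y-x)\}\le\kappa+v(Q_X(y))\qquad\text{for all }y\in X(\mathcal O).\tag{4}$$
*Then $S\le\kappa N$.*

*Proof.* Let $\mathcal F_m=\{\mathbb C^m\}$. Let $\mathcal F_{j-1}$ consist of the irreducible components of $X\cap\{Q_X=0\}$ for $X\in\mathcal F_j$. Each $\mathcal F_j$ is a finite family of varieties of dimension $j$.

*Step 1: perturbing $x$.* The lowest-order term of $Q_{\mathbb C^m}(x+t^Sw)$ is a nonzero complex polynomial in $w$. Choose $w\in\mathbb C^m$ where it does not vanish, and replace $x$ by $x+t^Sw$. This leaves (4) unchanged, and now $Q_{\mathbb C^m}(y)\ne0$ whenever $v(y-x)>S$. Consequently
$$v(y-x)\le S\qquad\text{for }y\in X(\mathcal O),\ X\in\mathcal F_j,\ j<m.\tag{5}$$

*Step 2: choosing projections.* We choose complex linear forms $\ell_1,\dots,\ell_m$ one at a time, and write $\pi_j=(\ell_1,\dots,\ell_j)$. Let $X_\infty$ be the part at infinity of the projective closure of $X$. We require that $\ell_i$ vanish identically on no component of $X_\infty\cap\{\pi_{i-1}=0\}$, for any $X$ in the families.

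For $X\in\mathcal F_j$, the map $\pi_j$ then has no zero on $X_\infty$. Hence $\|y\|\le C(1+\|\pi_jy\|)$ on $X$. Also, by Noether normalization, the coordinate ring $\mathbb C[X]$ is integral over $\mathbb C[u]$, where $u=(\ell_1,\dots,\ell_j)$.

Let $\nu_X=[\mathbb C(X):\mathbb C(u)]$. Let $\mathcal I$ be the integral closure of $\mathbb C[u]$ in an algebraic closure of $\mathbb C(u)$. The $\nu_X$ embeddings of $\mathbb C(X)$ over $\mathbb C(u)$ map $\mathbb C[X]$ into $\mathcal I$. Evaluation at $u=\pi_jx$ extends to a homomorphism $\mathcal I\to\mathbb K$.

Composing these maps gives points $y_1^X,\dots,y^X_{\nu_X}$ of $X$ above $\pi_jx$, which lie in $\mathcal O^m$ by integrality. For every $Q\in\mathbb C[X]$, the characteristic polynomial of $Q$ over $\mathbb C(u)$ has coefficients in $\mathbb C[u]$, and at $u=\pi_jx$ it equals
$$\prod_i\big(Z-Q(y_i^X)\big).\tag{6}$$
The same construction applies at any $u\in\mathbb C^j$ and gives complex points.

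For $j<m$ we have $y_i^X\ne x$ by (5). When choosing $\ell_{j+1}$, we also require
$$v\big(\ell_{j+1}(y_i^X-x)\big)=v(y_i^X-x)\qquad\text{for all }X\in\mathcal F_j\text{ and all }i.\tag{7}$$
All our requirements exclude only finitely many proper subspaces of linear forms, so they can be met. For $j<m$, define
$$a(X)=\frac1{\nu_X}\sum_iv(y_i^X-x),\qquad a_j=\max_{X\in\mathcal F_j}a(X).$$
An empty maximum is $0$, and $a_{-1}=0$.

*Step 3: one step of descent.* We show that
$$\frac1{\nu_X}\sum_iv\big(Q_X(y_i^X)\big)\le Ba_{j-1}\qquad\text{for }X\in\mathcal F_j.\tag{8}$$
For $j=0$, the value of $Q_X$ is a nonzero complex number, and both sides are zero.

Let $j\ge1$, and let $F\in\mathbb C[u]$ be the field norm of $Q_X$. It is nonzero. At each $u\in\mathbb C^j$, it is a product of $\nu_X$ values of $Q_X$ at points of $X$ above $u$. The growth bound in Step 2 therefore gives $\deg F\le\nu_XB$. Moreover, every zero of $F$ lies in $\pi_j(Y)$ for some $Y\in\mathcal F_{j-1}$.

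For such a $Y$, let $F_Y\in\mathbb C[u]$ be the minimal polynomial of $\ell_j|_Y$ over $\mathbb C(\ell_1,\dots,\ell_{j-1})$. It is irreducible, vanishes on $\pi_j(Y)$, and is monic of some degree $b_Y$ in $u_j$. By the Nullstellensatz, $F$ is a nonzero constant times $\prod_YF_Y^{k_Y}$, where $\sum_Yk_Yb_Y\le\nu_XB$.

The characteristic polynomial of $\ell_j|_Y$ is $F_Y^{\nu_Y/b_Y}$. So (6) and (7), applied to $Y$, give $v(F_Y(\pi_jx))=b_Ya(Y)$. Therefore
$$\sum_iv\big(Q_X(y^X_i)\big)=v\big(F(\pi_jx)\big)=\sum_Yk_Yb_Y\,a(Y)\le\nu_XBa_{j-1},$$
which is (8).

*Step 4: conclusion.* Average (4) over the points $y_i^X$, and use (5) and (8). This gives $a_j\le\kappa+Ba_{j-1}$ for $0\le j<m$. For $X=\mathbb C^m$, the only such point is $x$ itself, so $S\le\kappa+Ba_{m-1}$. Hence $S\le\kappa(1+B+\dots+B^m)$. ∎

### A.3 Completing the Proof

Suppose that Proposition 1 is false. Then for every real $\tau>0$ there are $x\in\Lambda$ and $\varepsilon\in(0,1]$ such that
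$$\tau\big(\|x-x'\|+\varepsilon\big)^N>\varepsilon\,|p_r(x')|^N$$
for all $r$ and all $x'\in\Lambda$ with $p_{r+1}(x')=0$.

This is a first-order sentence with real coefficients. By the Tarski–Seidenberg principle, it also holds in $\mathcal R$, where we take $\tau=t$. Let $\Lambda(\mathcal R)$ be defined by the same inequalities as $\Lambda$. Boundedness transfers too, so $\Lambda(\mathcal R)\subset\mathcal O^m$.

Put $S=v(\varepsilon)\ge0$ and $\kappa=(S-1)/N$. Taking orders gives
$$\min\{S,v(x-x')\}\le\kappa+v(p_r(x'))\qquad\text{if }x'\in\Lambda(\mathcal R)\text{ and }p_{r+1}(x')=0.\tag{9}$$
Any point $x'\in\Lambda\subset\mathbb R^m$ has an $r$ with $p_r(x')\ne0=p_{r+1}(x')$. Applying (9) to it shows that $\kappa\ge0$.

Let $X$ be an irreducible variety, and take $W$ and $J$ from Lemma 2. Let $r$ be the largest index with $p_r\not\equiv0$ on $X$. Define
$$Q_X=J^2\,p_r\prod_{i:\ c_i\not\equiv0\text{ on }X}c_i.$$
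This polynomial is not identically zero on $X$, and its degree is at most $2m^{2m+2}\Delta+2\Delta\le B$.

We verify (4). Suppose instead that some $y\in X(\mathcal O)$ has
$$s:=\min\{S,v(y-x)\}>\kappa+v(Q_X(y)).$$
Put $j=v(J(y))$. Then $s>2j$, and Lemma 3 gives a real $x'\in W(\mathcal O)$ with $v(x'-x)\ge s-j$.

The points $x,x',y$ differ pairwise by terms of order at least $s-j$. If $F$ is $p_r$ or one of the $c_i$ occurring in $Q_X$, then $s-j>\kappa+v(F(y))$. So $F(x)$, $F(x')$ and $F(y)$ have the same nonzero leading term. Since $c_i(x)\ge0$, each $c_i$ occurring in $Q_X$ is positive at $x'$.

The other $c_i$, and $p_{r+1}$, vanish on $X$. By Lemma 2(a), they vanish at $x'$. Thus $x'\in\Lambda(\mathcal R)$ and $p_{r+1}(x')=0$, while
$$\min\{S,v(x-x')\}\ge s-j>\kappa+v(p_r(x')).$$
This contradicts (9), so (4) holds.

Lemma 4 now gives $S\le\kappa N=S-1$, which is impossible. ∎

## Appendix B: Proof of Theorem 2

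The residual estimate below is due to Sabach and Shtern [2]. We repeat its proof because $h$ need not be globally smooth and the constants must be uniform in $\lambda$.

We use an elementary fact about nonnegative sequences. For $0<b\le1$,
$$a_{k+1}\le\Big(1-\frac2{k+1}\Big)a_k+Ck^{-1-b}\ \text{ for large }k\quad\Longrightarrow\quad a_k=O(k^{-b}).\tag{10}$$
To see this, multiply by $k(k+1)$ and sum.

*Bounded iterates.* By (iii) and strong convexity, the points $\omega_\lambda$ are uniformly bounded. The set $\Gamma$ is closed, since it is defined by $\nabla_1h=0$ and $\lambda\in\Lambda$. Hence $g$ attains its minimum on $\Gamma$ at some $(\omega^*,\lambda^*)$, and this minimum equals $\min f$.

Put $\gamma=s_g\sigma_g$, and define
$$T=I-s_h\nabla_1h(\cdot,\lambda),\qquad U=I-s_g\nabla_1g(\cdot,\lambda),\qquad \Phi_k=(1-\beta_k)T+\beta_kU.$$
The map $U$ is $(1-\gamma)$-Lipschitz. Choose $\rho$ larger than $\|\omega_0-\omega_\lambda\|$ and $\|U\omega_\lambda-\omega_\lambda\|/\gamma$ for all $\lambda$. Then $U$ preserves the ball of radius $\rho$ around $\omega_\lambda$.

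Choose $s_h$ so that $s_h\nabla_{11}h\preceq I$ on all these balls. Then $T$ is nonexpansive on each ball and fixes its center. So the iterates stay in the ball, and $\Phi_k$ is $(1-\gamma\beta_k)$-Lipschitz there.

*Inner residual.* Subtracting consecutive updates gives
$$\|\omega_{k+1}-\omega_k\|\le(1-\gamma\beta_{k+1})\|\omega_k-\omega_{k-1}\|+C|\beta_{k+1}-\beta_k|.$$
By (10), $\|\omega_{k+1}-\omega_k\|\le C/k$. Also $\|\omega_{k+1}-T\omega_k\|\le C\beta_{k+1}$. Thus
$$\|\nabla_1h(\omega_k,\lambda)\|\le C/k\qquad\text{uniformly in }\lambda.\tag{11}$$

*Lower estimate.* By (11) and Theorem 1, each $(\omega_K(\lambda),\lambda)$ lies within $CK^{-\theta}$ of some $(\omega',\lambda')\in\Gamma$. Since $g$ is Lipschitz on bounded sets,
$$\min f\le f(\lambda')\le g(\omega',\lambda')\le f_K(\lambda)+CK^{-\theta}.\tag{12}$$

*Upper estimate.* Fix $\lambda=\lambda^*$. Lemma 1 and (11) give $\operatorname{dist}(\omega_k,\Omega^*_{\lambda^*})\le Ck^{-1/(d-1)}$. Because $\omega^*$ minimizes $g(\cdot,\lambda^*)$ over the convex set $\Omega^*_{\lambda^*}$, it follows that
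$$-\langle\nabla_1g(\omega^*,\lambda^*),\omega_k-\omega^*\rangle\le Ck^{-1/(d-1)}.$$
We also have
$$\omega_{k+1}-\omega^*=\big(\Phi_{k+1}(\omega_k)-\Phi_{k+1}(\omega^*)\big)-\beta_{k+1}s_g\nabla_1g(\omega^*,\lambda^*).$$
The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ then yields
$$\|\omega_{k+1}-\omega^*\|^2\le(1-\gamma\beta_{k+1})\|\omega_k-\omega^*\|^2+Ck^{-1-1/(d-1)}.$$
By (10), $\|\omega_K-\omega^*\|\le CK^{-1/(2(d-1))}\le CK^{-\theta}$. Therefore
$$\min f_K\le f_K(\lambda^*)\le\min f+CK^{-\theta}.$$

The function $f_K$ is continuous, so it has a minimizer on $\Lambda$. Applying (12) at any such minimizer proves both assertions. ∎
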